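# Unconditional Generalisation Bounds for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs and Guedj (2022b) bound the risk of deterministic one-hidden-layer networks with erf or GELU activation by twice the PAC-Bayes bound of a randomised network. Their multi-class theorems assume an inequality between two unknown risks. We show that this assumption can fail, and prove bounds with the same complexity term that need neither the assumption nor the factor of two. We then eliminate the randomised network. For ReLU networks, $\tilde O(R^2/\rho^2)$ examples suffice, where $R$ is the distance to arbitrary prior weights and $\rho$ is a radius in parameter space within which training examples stay correctly classified. For any activation and width $K$, the requirement grows by at most a factor $\min\{\sqrt K,R^2/\rho^2\}$. Both rates are optimal up to logarithms.

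## 1 Introduction

PAC-Bayesian theory certifies randomised predictors, while the network produced by training is deterministic. Biggs and Guedj (2022b) connect the two by writing a shallow network $F$ as the mean of a randomised network $Q$, and obtain non-vacuous values on MNIST. Their multi-class theorems require

$$L(F)\le 2L(Q). \tag{$\star$}$$

This condition involves the very risk to be bounded, and they check it on test data. They ask how to justify it without such data, and how to remove the factor of two. We answer both questions and lift the restriction on the activation.

**Setting.** Examples $z=(x,y)$ have $x\in\mathbb R^d\setminus\{0\}$ and $y\in[D]$, and $S\sim\mathcal D^m$ with $m\ge8$. Put $\bar x=x/\|x\|_2$. The network with weights $\theta=(U,V)\in\mathbb R^{K\times d}\times\mathbb R^{D\times K}$ is
$$F_\theta(x)=V\phi(\beta U\bar x).$$
The margin of a predictor is $M(f,z)=f(x)[y]-\max_{j\ne y}f(x)[j]$, and its risk is $L(f)=\mathbb P\{M(f,z)\le0\}$.

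Prior weights $\theta^0$, scales $\beta,\sigma_U,\sigma_V>0$ and $\delta\in(0,1)$ are fixed independently of $S$. We write
$$\|\theta\|^2=\frac{\|U\|_F^2}{\sigma_U^2}+\frac{\|V\|_F^2}{\sigma_V^2},\qquad \kappa=\frac12\|\theta-\theta^0\|^2,\qquad \Delta_V=\max_{k,y,j}|V_{yk}-V_{jk}|.$$
Let $Q_\theta$ be the standard Gaussian for this norm, centred at $\theta$, so that $\mathrm{KL}(Q_\theta,Q_{\theta^0})=\kappa$. The standard normal CDF is $\Phi$.

**Overview of our contributions.** For erf and GELU networks we replace $(\star)$ by an explicit condition on $\Delta_V$. We also replace the factor $2$ by $1/\Phi(r)$, for a freely chosen radius $r\ge0$. The complexity $\kappa$ is unchanged, and the bounds can be made asymptotically exact.

For other activations we prove bounds of the approximate form
$$L(F_\theta)\le \hat L^\rho(F_\theta)+\tilde O\left(\sqrt{\frac{W\kappa}{\rho^2m}}\right),$$
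where $\hat L^\rho$ counts training examples that a weight change of norm $\rho$ can misclassify. Here $W=1$ for ReLU, and $W=\min\{\sqrt K,\kappa/\rho^2\}$ in general. The closest earlier result, due to Wei and Ma (2020), has a factor of at least $K$ in place of $W$.

**Outline.** Section 2 collects tools and earlier work. Section 3 treats erf and GELU networks, and Section 4 treats ReLU and arbitrary activations. Section 5 discusses the results. All proofs are in Appendix A.

## 2 Background and Related Work

**PAC-Bayesian bounds.** Let $\mathrm{kl}$ be the binary relative entropy and $\mathrm{kl}^{-1}(u,c)=\sup\{v\in[0,1]:\mathrm{kl}(u,v)\le c\}$, taken to be $1$ when $u\ge1$. This function is non-decreasing in both arguments.

**Theorem 2.1** (Langford and Seeger, 2001; Maurer, 2004). *Fix a $[0,1]$-valued loss $\psi$ and a prior $P$ on any hypothesis space. With probability at least $1-\delta$, the true and empirical Gibbs risks of every posterior $Q$ satisfy*
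$$L_\psi(Q)\le\mathrm{kl}^{-1}\left(\hat L_\psi(Q),\frac{\mathrm{KL}(Q,P)+\log(2\sqrt m/\delta)}{m}\right).$$

As usual, the prior may be learned on a separate part of the data, and hyper-parameters may be chosen from a grid by a union bound.

**Gaussian Tools.** We use three classical facts.

- *Isoperimetry* (Sudakov and Tsirelson, 1974; Borell, 1975). If a set has standard Gaussian measure at least $c$, its $r$-neighbourhood has measure at least $\Phi(\Phi^{-1}(c)+r)$.
- *Berry–Esseen* (Shevtsova, 2010). If $X_k$ are independent and centred with total variance $\varsigma^2$, then $\sup_u|\mathbb P\{\sum_kX_k\le u\}-\Phi(u/\varsigma)|\le0.56\sum_k\mathbb E|X_k|^3/\varsigma^3$.
- *Stein's equation* (Chen, Goldstein and Shao, 2011, Lemma 2.3). The bounded solution of $\chi'(t)-t\chi(t)=\mathbf 1\{t\le u\}-\Phi(u)$ satisfies $|\chi'(t)-\chi'(t')|\le1$ for all $t,t'$.

**De-randomisation.** Margin arguments go back to Langford and Shawe-Taylor (2003). Biggs and Guedj (2022a) apply them to erf networks, with a factor $\sqrt K$ multiplying the weight norms. Leblanc and Germain (2025) relate deterministic and Gibbs risks, with applications to majority votes. Bazinet, Zantedeschi and Germain (2026) use additional data to bound the disagreement with a surrogate. Lemire Paquin, Chaib-Draa and Giguère (2026) treat smooth losses and networks at the price of an extra Rademacher term.

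**Other Approaches.** Daniely and Granot (2024) and Lei and Xie (2026) give nearly width-free bounds for shallow networks, using the global Lipschitz constant of the activation.

Our radius $\rho$ is a weight-space form of the all-layer margin of Wei and Ma (2020). Their bounds hold at any depth, but multiply Frobenius distances by the square root of the largest layer dimension, or else use entrywise $\ell_1$ norms. Foret et al. (2021) study one perturbation shared by all examples. Their bound involves the number of parameters and an assumption similar to $(\star)$.

## 3 SHEL and GELU Networks

Put $s=\beta\sigma_U$. A *surrogate* for $\phi$ is a function $\tilde\phi$ with $\mathbb E\tilde\phi(t+sZ)=\phi(t)$ for all $t$, where $Z\sim N(0,1)$. Let $f_\omega$ be the network with weights $\omega$ and activation $\tilde\phi$. Then $F_\theta=\mathbb E_{\omega\sim Q_\theta}f_\omega$.

**Definition 3.1.** For $\gamma,r\ge0$, let
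$$\hat L_{\gamma,r}(Q_\theta)=\frac1m\sum_{z\in S}\mathbb P_{\omega\sim Q_\theta}\big\{\exists\,\omega':\ \|\omega'-\omega\|\le r,\ M(f_{\omega'},z)\le\gamma\big\},$$
$$\mathcal B_{\gamma,r}(\theta)=\mathrm{kl}^{-1}\left(\hat L_{\gamma,r}(Q_\theta),\frac{\kappa+\log(2\sqrt m/\delta)}m\right).$$

Thus $\hat L_{0,0}$ is the ordinary Gibbs training error. Useful values of $r$ are small constants, since $1/\Phi(2)<1.024$. By comparison, the noise already present in $Q_\theta$ has norm about $\sqrt{K(d+D)}$.

### 3.1 SHEL Networks

A single hidden erf layer (SHEL) network has $\phi=\operatorname{erf}$. For $s^2=1/2$ the sign function is a surrogate (Germain et al., 2009).

**Theorem 3.2.** *Let $\phi=\operatorname{erf}$, $s^2=1/2$ and $\tilde\phi=\operatorname{sign}$, and fix $\gamma,r\ge0$. With probability at least $1-\delta$, the following hold simultaneously for all $\theta$.*

1. *If $\gamma\ge\frac{10}3\Delta_V$, then $L(F_\theta)\le\mathcal B_{\gamma,r}(\theta)/\Phi(r)$.*
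2. *If $\eta:=\Delta_V/(3\sigma_V\sqrt K)<\frac12$, then $L(F_\theta)\le\mathcal B_{\gamma,r}(\theta)\big/\Phi\big(r+\Phi^{-1}(\tfrac12-\eta)\big)$.*

**Differences to Biggs and Guedj (2022b).** Their Theorem 4.1 states that $L(F_\theta)\le2\mathcal B_{0,0}(\theta)$ under $(\star)$, with the same posterior and the same $\kappa$. At $\gamma=r=0$, part 2 gives this bound times $1/(1-2\eta)$ for every data distribution. Increasing $r$ drives the leading factor to one. Some correction is necessary, as the next result shows.

**Proposition 3.3.** *For every $p\in(0,\frac12)$ there are a SHEL network, a scale $\sigma_V$ and a distribution such that $L(F_\theta)=1$, while $\hat L_{\gamma,0}(Q_\theta)\le\frac43p$ almost surely for every $m$ and all $\gamma\le\frac45p\Delta_V$.*

Letting $p\to0$ shows that $(\star)$ fails with any constant in place of $2$. Taking $p=1/4$ and $m$ large shows that $10/3$ in part 1 cannot be replaced by $1/5$.

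### 3.2 GELU Networks and General Form

**Theorem 3.4.** *Let $\phi$ have a $\lambda$-Lipschitz surrogate, and fix $\gamma,r\ge0$. With probability at least $1-\delta$, every $\theta$ with $\gamma\ge\frac32\lambda s\sqrt{\Delta_V^2+10\sigma_V^2}$ satisfies*
$$L(F_\theta)\le\mathcal B_{\gamma,r}(\theta)/\Phi(r).$$

Both activations have such surrogates, obtained by Gaussian deconvolution (compare Stefanski, 1989):

| $\phi(t)$ | $\tilde\phi(t)$ | $c>0$ | $\lambda$ |
|---|---|---|---|
| $\operatorname{erf}(t)$ | $\operatorname{erf}(t/c)$ | $c^2=1-2s^2$ | $2/(c\sqrt\pi)$ |
| $\operatorname{GELU}(t)=t\Phi(t)$ | $t\Phi(t/c)-(s^2/c)\Phi'(t/c)$ | $c^2=1-s^2$ | $1+1/(4c^2)$ |

The entries follow from $\mathbb E\Phi((t+sZ)/c)=\Phi(t/\sqrt{c^2+s^2})$ and Gaussian integration by parts.

For erf, the hidden-layer noise can now be tuned without altering the network. For GELU, Biggs and Guedj use two noisy copies of $U$, with precisions $\beta^2$ and $\sigma^{-2}$. Taking $\sigma_U^{-2}=\beta^2+\sigma^{-2}$ reproduces their $\kappa$ with a single copy.

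**Corollary 3.5.** *Let $\phi$ be erf or GELU, and fix $\theta$ and $\theta^0$. Take $\sigma_U=\sigma_V=m^{-1/4}$, $\gamma=m^{-1/8}$ and $r=\log m$. Then Theorem 3.4 applies for all large $m$, and almost surely*
$$\limsup_{m\to\infty}\ \mathcal B_{\gamma,r}(\theta)/\Phi(r)\le L(F_\theta).$$

## 4 ReLU and General Networks

We now give bounds in which only the deterministic network appears.

**Definition 4.1.** An example $z$ is *$\rho$-flat* for $\theta$ if $\inf_{\|\theta'-\theta\|\le\rho}M(F_{\theta'},z)>0$. We write $\hat L^\rho(F_\theta)$ for the fraction of $S$ that is not $\rho$-flat.

Fix $\rho>0$ and put
$$N=1+\left\lceil\log_2\left(32m+16\|\theta^0\|^2/\rho^2\right)\right\rceil,\qquad\Lambda=\log(8K^2DmN).$$
Below, $C\ge1$ is an absolute constant.

### 4.1 ReLU Networks

**Theorem 4.2.** *Let $\phi(t)=\max(t,0)$. With probability at least $1-\delta$, simultaneously for all $\theta$,*
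$$L(F_\theta)\le\mathrm{kl}^{-1}\left(\hat L^\rho(F_\theta)+\frac1m,\ \frac{C\Lambda^4(1+\kappa/\rho^2)+\log(1/\delta)}m\right)+\frac1m .$$

The width and the number of classes enter only logarithmically. The size of the prior weights enters through a double logarithm, and the input dimension does not appear.

Up to these logarithms, Theorem 4.2 competes with every pointwise factor-two de-randomisation of $Q_\theta$, whichever stochastic predictor it uses.

**Proposition 4.3.** *Let $\phi$ be continuous. Let $\psi$ be a $[0,1]$-valued loss such that $\mathbf 1\{M(F_\theta,z)\le0\}\le2\,\mathbb E_{\omega\sim Q_\theta}\psi(\omega,z)$ for all $\theta$ and $z$. Then $\hat L^\rho(F_\theta)\le\hat L_\psi(Q_\theta)/\Phi(-\rho)$.*

### 4.2 Arbitrary Activations

**Theorem 4.4.** *Let $\phi$ be any locally bounded Borel function, and put $W=\min\{\sqrt K,\kappa/\rho^2\}$. With probability at least $1-\delta$, simultaneously for all $\theta$,*
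$$L(F_\theta)\le\mathrm{kl}^{-1}\left(\hat L^\rho(F_\theta)+\frac1m,\ \frac{C\Lambda^3(1+W\kappa/\rho^2)+\log(1/\delta)}m\right)+\frac1m .$$

Neither rate can be improved by more than logarithmic factors. In particular, SHEL networks need the factor $W$ at large radii.

**Theorem 4.5.** *Let $D=2$ and $\beta=\sigma_U=\sigma_V=1$. In each case below there are an input dimension, prior weights, a distribution and sample-dependent weights $\theta$ with $L(F_\theta)\ge\frac12$ and the stated properties.*

1. *For ReLU, $K=2$ and any $m,\rho$: $\kappa=8m\rho^2$ and $\hat L^\rho(F_\theta)=0$.*
2. *For erf, any integers $n\ge10^6$, $B\ge1$, $K\ge2n$ and $m\le10^{-6}nB$, and all large $\rho$: $\kappa=8B\sqrt n\rho^2$ and $\mathbb E\hat L^\rho(F_\theta)\le\frac1{50}$.*

In part 2, $nB$ has the order of $W\kappa/\rho^2$ both when $K=2n$ and when $B=1$. These choices cover the two branches of the minimum in $W$.

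## 5 Discussion

**Evaluating the Bounds.** The term $\hat L_{\gamma,0}$ is estimated by sampling weights, just like the usual Gibbs error. For $r>0$, the difference between two outputs is a sum of $K$ functions of two variables each. Weak Lagrangian duality therefore certifies a draw through $K$ two-dimensional minimisations per competing class.

**Limitations.** We report no experiments, and so claim no particular numerical gain on MNIST. The constants in Section 3 are small and explicit. Those in Section 4 are large, so these theorems settle rates and are not intended as numerical certificates. All our proofs use additivity over hidden units and do not cover deeper networks.

**Summary.** Deterministic multi-class SHEL and GELU networks can be certified from the training set alone, with the Gaussian complexity $\kappa$ and a leading factor arbitrarily close to one. For ReLU networks, the same complexity suffices up to logarithms as soon as the training predictions survive a weight change of constant norm.

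## A Proofs

Sets and functions defined below by projections or infima of Borel objects are universally measurable, which suffices throughout.

### A.1 Proofs for Section 3

**Lemma A.1.** *Let $X$ be centred with standard deviation $\varsigma$. Suppose that $\varsigma=0$ or $\sup_u|\mathbb P\{X\le u\}-\Phi(u/\varsigma)|\le A/\varsigma$. If $\gamma\ge A/0.341$, then $\mathbb P\{X\le\gamma\}\ge\frac12$.*

*Proof.* If $\varsigma\le\gamma$, use Cantelli's inequality. Otherwise, concavity of $\Phi$ on $[0,1]$ gives $\Phi(\gamma/\varsigma)\ge\frac12+0.341\gamma/\varsigma$. ∎

**A common reduction.** Suppose $M(F_\theta,z)\le0$, and choose $j\ne y$ with $F_\theta(x)[y]\le F_\theta(x)[j]$. Put $a_k=V_{yk}-V_{jk}$ and $c=\sqrt2\sigma_V$, and let $u_k$ be the rows of $U$. Under $Q_\theta$,
$$f_\omega(x)[y]-f_\omega(x)[j]=\sum_k(a_k+cG_k)h_k,\qquad h_k=\tilde\phi(\beta u_k\cdot\bar x+sZ_k),$$
where all $G_k,Z_k$ are independent standard normals. This sum has non-positive mean and is at least $M(f_\omega,z)$. Let $X$ be the sum minus its mean, and $\varsigma^2=\operatorname{Var}X$.

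Suppose $\mathbb P\{X\le\gamma\}\ge\pi_0$ for every such $z$. Then $\{\omega:M(f_\omega,z)\le\gamma\}$ has $Q_\theta$-measure at least $\pi_0$. By isoperimetry, the event in Definition 3.1 has probability at least $\Phi(r+\Phi^{-1}(\pi_0))$.

The indicator of that event is a loss in $(\omega,z)$ that does not depend on $\theta$. Integrating over $z$ and applying Theorem 2.1 with prior $Q_{\theta^0}$ gives
$$\Phi\big(r+\Phi^{-1}(\pi_0)\big)\,L(F_\theta)\le\mathcal B_{\gamma,r}(\theta).$$
It remains to find $\pi_0$, which may depend on $\theta$.

*Proof of Theorem 3.2.* Since $h_k=\pm1$ almost surely, the variables $G_kh_k$ are i.i.d. standard normal and independent of $(h_k)$. Hence $X$ is $\sum_ka_k(h_k-\mathbb Eh_k)$ plus an independent $N(0,c^2K)$ variable.

Let $v$ be the variance of the first sum. Its terms are bounded by $2\Delta_V$, so their third absolute moments total at most $2\Delta_Vv$. Splitting the Gaussian into many equal independent pieces makes its third moments total arbitrarily little. Berry–Esseen therefore gives
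$$\sup_u|\mathbb P\{X\le u\}-\Phi(u/\varsigma)|\le\frac{1.12\,\Delta_Vv}{(v+c^2K)^{3/2}}.$$

The right side is at most $1.12\Delta_V/\varsigma$, so Lemma A.1 gives $\pi_0=\frac12$ in part 1. As a function of $v$, it is largest at $v=2c^2K$, where it is at most $0.305\Delta_V/(\sigma_V\sqrt K)\le\eta$. This gives $\pi_0=\frac12-\eta$ in part 2. ∎

*Proof of Proposition 3.3.* Let $K=D=2$, and let $\mathcal D$ be a point mass with label $1$. Give $V$ the rows $(1,1-p)$ and $(0,0)$, so that $\Delta_V=1$. Choose pre-activations with $\operatorname{erf}(t_1)=1-2p$ and $t_2\to-\infty$. The deterministic margin tends to $-p<0$.

The two random signs equal $(+1,-1)$ with probability tending to $1-p$. On that event the random margin is $p+N(0,4\sigma_V^2)$. The claim follows for $-t_2$ large and $\sigma_V$ small. ∎

*Proof of Theorem 3.4.* We use Gaussian integration by parts in the manner of Chatterjee (2009). Each $h_k$ is a $b$-Lipschitz function of $Z_k$, with $b=\lambda s$. Define
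$$R_k(t)=\int_0^1\mathbb E\,h_k'\big(ut+\sqrt{1-u^2}Z\big)\,du,\qquad T_k=h_k'(Z_k)R_k(Z_k).$$
The Gaussian covariance identity states that $\operatorname{Cov}(h_k,g(Z_k))=\mathbb E[R_k(Z_k)g'(Z_k)]$ for Lipschitz $g$.

If $h_k$ has orthonormal Hermite coefficients $\alpha_n$, then $\mathbb ER_k(Z_k)^2=\sum_{n\ge1}\alpha_n^2/n\le\operatorname{Var}h_k$. Hence $\mathbb ET_k^2\le b^2\operatorname{Var}h_k$. The Gaussian Poincaré inequality also gives $\operatorname{Var}(h_k^2)\le4b^2\mathbb Eh_k^2$.

Write $X=\sum_k[a_k(h_k-\mathbb Eh_k)+cG_kh_k]$, and integrate by parts in each $Z_k$ and $G_k$. For $\chi\in C^1$ with bounded derivative,
$$\mathbb E[X\chi(X)]=\mathbb E[\Gamma\chi'(X)],\qquad\Gamma=\sum_k\Gamma_k,\qquad\Gamma_k=c^2h_k^2+a_k^2T_k+a_kcG_kT_k .$$
In particular $\mathbb E\Gamma=\varsigma^2=\sum_kv_k$, where $v_k=c^2\mathbb Eh_k^2+a_k^2\operatorname{Var}h_k$.

By the triangle and Cauchy–Schwarz inequalities, $\operatorname{Var}(c^2h_k^2+a_k^2T_k)\le b^2(4c^2+a_k^2)v_k$. The last term of $\Gamma_k$ is uncorrelated with the others and has variance at most $b^2c^2v_k$. Independence over $k$ gives
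$$\operatorname{Var}\Gamma\le b^2(\Delta_V^2+10\sigma_V^2)\varsigma^2 .$$

Now suppose $\varsigma>0$, and let $\chi$ be the Stein solution averaged over thresholds in $[u,u+\epsilon]$. It is $C^1$, and $\chi'$ stays within $\frac12$ of a constant. Since $\mathbb E\Gamma=\varsigma^2$,
$$\big|\mathbb E[\chi'(X/\varsigma)-(X/\varsigma)\chi(X/\varsigma)]\big|=\big|\mathbb E[(1-\Gamma/\varsigma^2)\chi'(X/\varsigma)]\big|\le\frac{\sqrt{\operatorname{Var}\Gamma}}{2\varsigma^2}.$$
Letting $\epsilon\to0$ shows that Lemma A.1 applies with $A=\frac12b\sqrt{\Delta_V^2+10\sigma_V^2}$. Hence we may take $\pi_0=\frac12$. ∎

*Proof of Corollary 3.5.* We have $\lambda s=O(m^{-1/4})=o(\gamma)$, $\kappa/m\to0$ and $\Phi(r)\to1$. With $Q_\theta$-probability tending to one, every $\omega'$ in Definition 3.1 lies within unscaled Euclidean distance $2m^{-1/4}\log m$ of $\theta$. Also $\tilde\phi\to\phi$ locally uniformly, and $\|\bar x\|_2=1$.

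So for each $\epsilon>0$, $\hat L_{\gamma,r}(Q_\theta)$ is at most $o(1)$ plus the fraction of $S$ with $M(F_\theta,z)\le\epsilon$. Apply the strong law and $\mathrm{kl}^{-1}(u,c)\le u+\sqrt{c/2}$, then let $\epsilon\downarrow0$ along a sequence. ∎

### A.2 A Multi-level Posterior

Theorems 4.2 and 4.4 use a posterior that describes most hidden units coarsely and a random few precisely. This borrows from precision sampling (Andoni et al., 2011) and randomised multi-level estimation (Rhee and Glynn, 2015). Daniely and Granot (2024) use a related multi-scale estimate of single neurons.

Let $I=\lceil\log_4(2K)\rceil$, so that $1\le I\le\min(K,\Lambda)$ and $4^{-I}\le1/K$. Fix $\varepsilon>0$ and put $\varepsilon_i=2^{-i}\varepsilon$. Let $\theta_k$ consist of the incoming and outgoing weights of unit $k$. For $k\in[K]$ and $0\le i\le I$, independently draw
$$\xi_{ki}\sim\operatorname{Bernoulli}(4^{-i}),\qquad\omega_{ki}=\theta_k+\frac{\varepsilon_i}{\sqrt{2\Lambda}}G_{ki},$$
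where $G_{ki}$ is standard Gaussian for our norm.

The *record* consists of $\xi$ and those $\omega_{ki}$ with $i\le J_k:=\max\{i':\xi_{ki'}=1\}$. Call its law $P_\theta$. Since $\mathbb P\{J_k\ge i\}\le\frac43\,4^{-i}$, the chain rule gives
$$\mathrm{KL}(P_\theta,P_{\theta^0})\le\left(1+\tfrac43I\right)\frac{2\Lambda\kappa}{\varepsilon^2}\le\frac{6\Lambda^2\kappa}{\varepsilon^2}.\tag{1}$$

**Local coordinates.** Given $(x,y)$ and $j\ne y$, put
$$\vartheta_k=(t_k,a_k)=\left(\frac{u_k\cdot\bar x}{\sigma_U},\frac{V_{yk}-V_{jk}}{\sqrt2\sigma_V}\right).$$
These are coordinates of $\theta$ along $2K$ orthonormal vectors. Let $\vartheta_k^0$ and $Y_{ki}$ be the same coordinates of $\theta_k^0$ and $\omega_{ki}$.

The difference $F_\theta(x)[y]-F_\theta(x)[j]$ is a fixed positive multiple of
$$M(\vartheta)=\sum_k\Pi(\vartheta_k),\qquad\Pi(t,a)=a\,\phi(st)/s .$$
Call $\vartheta$ *$\rho$-flat* if $\inf_{\|\zeta\|_2\le\rho}M(\vartheta+\zeta)>0$. If $z$ is $\rho$-flat, then so is $\vartheta$ for every $j$.

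Call the noise *accurate* if $\|Y_{ki}-\vartheta_k\|_\infty\le\varepsilon_i$ for all $k$ and $i$. This event is independent of $\xi$. It fails with probability at most $2K(I+1)e^{-\Lambda}\le4K^2e^{-\Lambda}$.

A *test* sees the record and $(x,y,j)$, but not $\theta$, and accepts or rejects. It is *sound for $\theta$* if, for every $(x,y,j)$ and conditionally on any accurate noise, with probability at least $1-4K^2Ne^{-\Lambda}$ over $\xi$:

- it rejects if $M(\vartheta)\le0$;
- it accepts if $\vartheta$ is $\rho$-flat.

**Lemma A.2.** *Fix $\varepsilon$ and a test. With probability at least $1-\delta$, every $\theta$ for which the test is sound satisfies*
$$L(F_\theta)\le\mathrm{kl}^{-1}\left(\hat L^\rho(F_\theta)+\frac1m,\frac{6\Lambda^2\kappa/\varepsilon^2+\log(2\sqrt m/\delta)}m\right)+\frac1m .$$

*Proof.* Let $\psi$ indicate that the test rejects for some $j\ne y$. Each application errs with probability at most $8K^2Ne^{-\Lambda}=1/(Dm)$. Hence $L(F_\theta)\le L_\psi(P_\theta)+1/m$ and $\hat L_\psi(P_\theta)\le\hat L^\rho(F_\theta)+1/m$. Apply Theorem 2.1 and (1). ∎

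In the next two subsections we condition on accurate noise, so only $\xi$ is random. Sums over $i$ run from $1$ to $I$. The tests reject whenever a quantity they use is undefined, which cannot happen under accurate noise.

### A.3 ReLU Networks

*Proof of Theorem 4.2.* If $\kappa>m\rho^2$, the claimed bound is at least $1$, because $\mathrm{kl}^{-1}(u,c)\ge1-e^{-c}$. So assume $\kappa\le m\rho^2$. Put
$$\tau^2=\frac{\rho^2}{100\Lambda},\qquad\varepsilon^2=\frac{\tau^2}{2000I}.$$
By Lemma A.2, it suffices to construct a sound test.

For a point $(t,a)$, write $p=\max(t,a)$ and $q=\min(t,a)$. For $b\ge\tau^2$, define
$$w=\min\left\{5\varepsilon,\frac{\tau^2p_+}{16b}\right\},\qquad g=p_+q_+,\qquad g_b=p_+(q+w)_+ .$$
With $\bar\vartheta_k=(t_k,-a_k)$, we have $\Pi(\vartheta_k)=g(\vartheta_k)-g(\bar\vartheta_k)$. We will estimate the positive part from below. The negative part needs an estimate from above, which we obtain by estimating its enlargement $g_b$ from below.

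**Step 1: an estimator.** Let $G\in\{g,g_b\}$. Let $\ell_{ki}$ be the minimum of $G$ over all points within sup-distance $\varepsilon_{i'}$ of $Y_{ki'}$ for every $i'\le i$. Then $0\le\ell_{k0}\le\dots\le\ell_{kI}\le G(\vartheta_k)$. Put $d_{ki}=\ell_{ki}-\ell_{k,i-1}$ and
$$T[G]=\sum_k\Big(\ell_{k0}+b\sum_i\log(1+\xi_{ki}4^id_{ki}/b)\Big),\qquad\mu_k[G]=\ell_{k0}+\sum_i\frac{d_{ki}}{1+4^id_{ki}/b}.$$
The logarithmic damping is in the spirit of Catoni (2012). The statistic $T[G]$ can be computed from the record.

For $\xi\sim\operatorname{Bernoulli}(4^{-i})$ and $u\ge0$,
$$\mathbb E(1+\xi4^iu)=1+u,\qquad\mathbb E(1+\xi4^iu)^{-1}=1-\frac u{1+4^iu}.$$
Apply Markov's inequality to $e^{\pm T[G]/b}$, using independence. Each of the inequalities
$$T[G]\le\sum_kG(\vartheta_k)+\Lambda b,\qquad T[G]\ge\sum_k\mu_k[G]-\Lambda b\tag{2}$$
then fails with probability at most $e^{-\Lambda}$.

Define $\bar T$ and $\bar\mu_k$ in the same way after negating the second coordinate of every $Y_{ki}$. They satisfy the same statements with $\bar\vartheta_k$ in place of $\vartheta_k$. The test accepts if
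$$T[g]-\bar T[g_b]>3\Lambda b\quad\text{for some }b\in\{2^n\tau^2:0\le n<N\}.$$

**Step 2: the bias.** We drop the index $k$ when treating one unit. Both choices of $G$ are non-decreasing in each coordinate.

Lowering both coordinates by $\eta$ reduces $G$ by at most $\frac52p_+\eta$. Indeed, the two factors of $G$ are at most $p_+$ and $\frac{17}{16}p_+$, and they drop by at most $\eta$ and $\frac{17}{16}\eta$ respectively. Taking $\eta=2\varepsilon_i$ gives $G-\ell_i\le5p_+\varepsilon_i$, and so $d_i\le10p_+\varepsilon_i$. Therefore
$$G-\mu[G]\le5p_+\varepsilon_I+\sum_i\frac{4^id_i^2}b\le\frac bK+\frac{107I\varepsilon^2p_+^2}b\le\frac bK+\frac{\tau^2p_+^2}{16b},$$
where we used $5p_+\varepsilon_I\le4^{-I}b+25\varepsilon^2p_+^2/(4b)$. Also $G-\mu[G]\le G-\ell_0\le5p_+\varepsilon$. Together these give
$$\mu[G]\ge G-p_+w-b/K.\tag{3}$$

**Step 3: rejection.** Where $g>0$ we have $g_b=g+pw$. So (3) and $\bar\mu_k\ge0$ give $\bar\mu_k[g_b]\ge g(\bar\vartheta_k)-b/K$. By (2), outside an event of probability $2Ne^{-\Lambda}$, every $b$ in the grid satisfies
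$$T[g]-\bar T[g_b]\le M(\vartheta)+(2\Lambda+1)b .$$
The test then rejects if $M(\vartheta)\le0$.

**Step 4: the bias is realised by a perturbation.** We claim that for each unit there is $\zeta\in\mathbb R^2$ with $\|\zeta\|_2\le10\varepsilon$ and
$$\mu[g]-g_b(\bar\vartheta)\ge\Pi(\vartheta+\zeta)+b\|\zeta\|_2^2/\tau^2-b/K.\tag{4}$$
Note that $b(2w)^2/\tau^2\le p_+w$ at every point.

Suppose first that $g_b(\bar\vartheta)>0$, and let $p,q,w$ refer to $\bar\vartheta$. Raise the smaller coordinate of $\bar\vartheta$ by $2w$. Both of its coordinates are then positive, so
$$\Pi(\vartheta+\zeta)=-p(q+2w)=-g_b(\bar\vartheta)-pw.$$
As $\mu[g]\ge0$, this proves (4).

Now suppose $g_b(\bar\vartheta)=0$, and let $p,q,w$ refer to $\vartheta$. There are three cases.

- If $q\le0$, take $\zeta=0$, since $\Pi(\vartheta)\le0$.
- If $q>0$ and $q\ge2w$, lower the smaller coordinate by $2w$. Then $\Pi(\vartheta+\zeta)=g(\vartheta)-2pw$, and (3) gives (4).
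- If $0<q<2w$, lower the smaller coordinate to zero. It remains to show that $\mu[g]\ge bq^2/\tau^2-b/K$.

In the last case, the right side is negative when $q<4\varepsilon_I$. Otherwise, let $i\ge0$ be least with $4\varepsilon_i\le q$. Minimality, or $q<10\varepsilon$ when $i=0$, gives $2^{-i}\ge q/(10\varepsilon)$. Also $\ell_i\ge(p-q/2)(q/2)\ge pq/4$. Subadditivity of $u\mapsto u/(1+4^iu/b)$ now gives
$$\mu[g]\ge\frac{\ell_i}{1+4^i\ell_i/b}\ge\min\left\{\frac{pq}8,\frac{bq^2}{200\varepsilon^2}\right\}\ge\frac{bq^2}{\tau^2}.$$
The final step uses $q<2w\le\tau^2p/(8b)$. This proves (4).

Define
$$\Psi(\nu)=\min\big\{M(\vartheta+\zeta)+\nu\|\zeta\|_2^2:\ \|\zeta_k\|_2\le10\varepsilon\text{ for all }k\big\}.$$
Sum (4) over the units and use (2). For any given $b\ge\tau^2$, with probability at least $1-2e^{-\Lambda}$,
$$T[g]-\bar T[g_b]\ge\Psi(b/\tau^2)-(2\Lambda+1)b.\tag{5}$$

**Step 5: an $r$-flat point has $M\ge r^2/2$.** Write $M=M^+-M^-$, separating the units with $\Pi>0$ from those with $\Pi<0$. Setting the smaller coordinate of each positive unit to zero makes $M\le0$. This move has squared norm at most $M^+$, so $M^+>r^2$. That proves the claim if $M^-\le r^2/2$.

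Otherwise, let $E^2=\sum(t_k^2+a_k^2)$ over the negative units, so that $E^2\ge2M^->r^2$. On these units, add $(r/E)(|a_k|,t_k)$ to $(t_k,|a_k|)$. This move has norm $r$ and raises $M^-$ by at least $rE>r^2$. Flatness then forces $M>r^2$.

**Step 6: acceptance.** Let $\vartheta$ be $\rho$-flat. We first find $\nu_*\ge1$ with $\Psi(\nu_*)\ge\nu_*\rho^2/8$.

If some minimiser at $\nu=1$ has $\|\zeta\|_2\le\rho/2$, then $\vartheta+\zeta$ is $(\rho/2)$-flat. By Step 5 we may take $\nu_*=1$.

Otherwise, let $\nu_*$ be the supremum of those $\nu\ge1$ that have a minimiser of norm at least $\rho/2$. It is finite, because minimisers tend to $0$ as $\nu\to\infty$. By compactness and continuity, at $\nu_*$ there is a minimiser of norm at least $\rho/2$ and one of norm at most $\rho/2$. The objective is a sum over units, so we can pass from one to the other through minimisers, changing one unit at a time. One of these has
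$$\rho^2/4\le\|\zeta\|_2^2\le\rho^2/4+100\varepsilon^2\le\rho^2.$$
There $M(\vartheta+\zeta)>0$, and so $\Psi(\nu_*)\ge\nu_*\rho^2/4$.

Round $\nu_*$ up to a power of two, $\nu$. Since $\Psi$ is non-decreasing, $\Psi(\nu)\ge\nu\rho^2/16$. On the other hand,
$$\Psi(\nu)\le M(\vartheta)\le\tfrac12\|\theta\|^2\le\|\theta^0\|^2+2m\rho^2.$$
Thus $\nu\le2^{N-1}$, and $b=\nu\tau^2$ lies in the grid. For this $b$, the right side of (5) is at least $(4.25\Lambda-1)b>3\Lambda b$, so the test accepts. ∎

*Proof of Proposition 4.3.* If $z$ is not $\rho$-flat, compactness gives $\theta'$ with $\|\theta'-\theta\|\le\rho$ and $M(F_{\theta'},z)\le0$. Hence $\mathbb E_{Q_{\theta'}}\psi\ge\frac12$. By the Neyman–Pearson lemma, the least value of $\mathbb E_{Q_\theta}\psi$ under this constraint is attained by the indicator of a half-space through $\theta'$. It equals $\Phi(-\|\theta'-\theta\|)\ge\Phi(-\rho)$. Average over $S$. ∎

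### A.4 Arbitrary Activations

*Proof of Theorem 4.4.* Fix $\bar W\in\{1,2,4,\dots,2^I\}$, and put
$$H=5000\Lambda\bar W,\qquad\varepsilon^2=\frac{\rho^2}{720H}.$$
We construct a test that is sound whenever $W\le\bar W$. The theorem then follows from Lemma A.2 and a union bound over the $I+1$ values of $\bar W$. Indeed, the least admissible value satisfies $\bar W\kappa/\rho^2\le1+2W\kappa/\rho^2$.

**The test.** Let $\Omega_{ki}$ be the closed square of half-side $3\varepsilon_i$ centred at $\vartheta_k^0$ if $\|Y_{ki}-\vartheta_k^0\|_\infty\le2\varepsilon_i$, and at $Y_{ki}$ otherwise. It contains $\vartheta_k$.

Let $\ell_{ki}$ be the infimum of $\Pi$ over $\bigcap_{i'\le i}\Omega_{ki'}$, and put $d_{ki}=\ell_{ki}-\ell_{k,i-1}\ge0$. Let $d_{ki}^0$ be the value obtained when all squares are centred at $\vartheta_k^0$. For $b\ge0$, put $e_{ki}=\min(4^id_{ki},b)$ and $e_{ki}^0=\min(4^id_{ki}^0,b)$, and define
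$$T(b)=\sum_k\ell_{k0}+\sum_{k,i}\big[4^{-i}e_{ki}^0+\xi_{ki}(e_{ki}-e_{ki}^0)\big].$$
This can be computed from the record. The test accepts if $T(b)>Hb$ for some $b\ge0$. Note that
$$\mathbb ET(b)=\sum_k\ell_{k0}+\sum_{k,i}\min(d_{ki},4^{-i}b)\le M(\vartheta).\tag{6}$$

**Concentration and rejection.** If $\|\vartheta_k-\vartheta_k^0\|_\infty\le\varepsilon_i$, then all squares up to level $i$ are centred at $\vartheta^0_k$, so $e_{ki}=e_{ki}^0$. For the remaining levels, the weights $4^{-i}$ total at most $\min\{1,\frac43\|\vartheta_k-\vartheta_k^0\|_2^2/\varepsilon^2\}$. Hence
$$\operatorname{Var}T(b)\le vb^2,\qquad v=\min\{K,3\kappa/\varepsilon^2\}.$$
By Bernstein's inequality, $|T(b)-\mathbb ET(b)|\le(\sqrt{2v\Lambda}+\Lambda)b$ with probability at least $1-2e^{-\Lambda}$.

The bracket is at most $H$. This is immediate if $\bar W\ge\sqrt K$. If $\bar W\ge\kappa/\rho^2$, then $2v\Lambda\le4320H\Lambda\bar W\le(0.93H)^2$.

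The function $b\mapsto T(b)-\mathbb ET(b)$ vanishes at $0$, is piecewise linear with at most $2KI$ breakpoints, and is constant after the last one. The breakpoints do not depend on $\xi$. So with probability at least $1-4K^2e^{-\Lambda}$,
$$|T(b)-\mathbb ET(b)|\le Hb\quad\text{for all }b\ge0.\tag{7}$$
By (6) and (7), the test then rejects if $M(\vartheta)\le0$.

**Acceptance.** Let $\vartheta$ be $\rho$-flat, and give the pair $(k,i)$ weight $4^{-i}$. Mark the pairs with $d_{ki}>0$ one at a time, in decreasing order of $4^id_{ki}$. Stop once the marked weight reaches $2H$, and let $b$ be the last marked value of $4^id_{ki}$. If the pairs run out first, let $b=0$.

Let $n_k\in\{0,\dots,I\}$ be largest such that $(k,1),\dots,(k,n_k)$ are all unmarked. In (6), an unmarked pair contributes $d_{ki}$ and a marked pair contributes $4^{-i}b$. Therefore
$$\mathbb ET(b)\ge\sum_k\ell_{k,n_k}+2Hb .$$

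The marked weight is at most $2H+\frac14$, and $(k,n_k+1)$ is marked unless $n_k=I$. Hence
$$\sum_k4^{-n_k}\le8H+1+K4^{-I}\le10H.$$
Every point of $\prod_k\Omega_{k,n_k}$ is thus within squared distance $72\varepsilon^2\cdot10H=\rho^2$ of $\vartheta$. Flatness gives $\sum_k\ell_{k,n_k}>0$, and (7) gives $T(b)>Hb$. ∎

### A.5 Lower Bounds

*Proof of Theorem 4.5.* In both parts every label is $1$ and $V=V^0$.

*Part 1.* Let $x$ be uniform on $2m$ basis vectors, and let $U^0=0$. Give $V$ the columns $(2\rho,-2\rho)$ and $(-2\rho,2\rho)$. Let $u_1$ equal $2\rho$ on the sampled coordinates and $-2\rho$ elsewhere, and let $u_2=-u_1$. Every sampled point is $\rho$-flat, every other point is misclassified, and $\kappa=8m\rho^2$.

*Part 2.* We use a majority encoding, as in the gap-Hamming lower bound of Jayram et al. (2008). Take orthonormal vectors $e_l$ for $l\in[B]$ and $e'_h$ for $h\in\{\pm1\}^n$. Let $x=(e_l+e'_h)/\sqrt2$ with $(l,h)$ uniform, and put $\alpha=2\rho n^{-1/4}$.

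Index $2n$ units by $(k,o)\in[n]\times\{\pm1\}$, and give any other units zero weights. Unit $(k,o)$ has outgoing weights $(oA,0)$, for a large $A>0$, and prior incoming weights $2\sqrt2\alpha\sum_{h:h_k\ne o}e'_h$.

Let $s_{lk}\in\{\pm1\}$ be the majority value of $h_k$ among sample points with index $l$, with ties resolved as $+1$. Obtain $U$ by adding $\sqrt2\alpha\sum_ls_{lk}e_l$ to the incoming weights of both units $(k,\pm1)$. Then $\kappa=2nB\alpha^2=8B\sqrt n\rho^2$. The margin at $(l,h)$ is
$$A\sum_kh_k\big[\operatorname{erf}(\alpha s_{lk})-\operatorname{erf}(\alpha s_{lk}+2\alpha)\big].$$
It is odd in $h$, so $L(F_\theta)\ge\frac12$.

All $2n$ pre-activations have magnitude at least $\alpha$. A perturbation of norm $\rho$ moves at most $\sqrt n$ of them by more than $\alpha/2$. Through $V$, it changes the margin by at most $\rho\sqrt{2K}$. With $X=\sum_kh_k(s_{lk}-1)$, every perturbed margin is therefore at least
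$$A\big[X-2\sqrt n-2n(1-\operatorname{erf}(\alpha/2))\big]-\rho\sqrt{2K}.$$
For $\rho$ large, and then $A$ large, every point with $X>3\sqrt n$ is $\rho$-flat.

Fix a sample point, and let $n_l$ be the number of sample points sharing its index $l$. By Markov's inequality, $n_l\le1+10^{-4}n\le2\cdot10^{-4}n$ with probability at least $0.99$.

Given all the indices, the $n$ terms of $X$ are independent and lie in $[-2,2]$. By symmetry, each has mean $\mathbb E|\Sigma|/n_l$, where $\Sigma$ is a sum of $n_l$ independent signs. Hölder's inequality and $\mathbb E\Sigma^4\le3n_l^2$ show that this mean is at least $(3n_l)^{-1/2}$.

On the event above, $X$ therefore has conditional mean at least $40\sqrt n$ and variance at most $4n$. Chebyshev's inequality bounds the conditional probability of $X\le3\sqrt n$ by $0.01$. Hence $\mathbb E\hat L^\rho(F_\theta)\le0.02$. ∎
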